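# Which Activation Functions Let a Student Network Copy and Average Exactly?

Claude

*Autonomous unpublished manuscript*

## Abstract

A student network with $n$ neurons can approximate a teacher with $k>n$ orthogonal neurons by letting each student neuron copy one teacher neuron or average a group of them. Şimşek, Bendjeddou, Gerstner and Brea proved that these "copy-average" configurations are critical points of the Gaussian population loss for the erf activation function. We ask which property of erf is responsible, and find that it is the equation $\sigma''=\alpha x\sigma'+\beta\sigma$. Its solutions, which need not be odd, have copy-average critical points in closed form. Conversely, under a mild assumption, every other analytic activation function, apart from one family of binomials, loses this property outside a discrete set of teacher norms. In particular, erf is the only sigmoidal function that has it, up to scaling and an additive constant. For tanh, sigmoid and softplus, no copy-average configuration with $2\le n<k$ is critical at any norm. The same equation characterizes the activation functions whose critical points always ignore inputs outside the teacher's span. Finally, we compute the Morse index of the closed-form critical points. Only the one with $n-1$ copies can be a local minimum, and for erf it becomes a saddle when $k-n$ falls below about $0.9\sqrt n$.

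## 1 Introduction

A narrow student network cannot reproduce a wide teacher, but its neurons can divide the work. Split the $k$ teacher neurons into $n$ groups, and fit one student neuron to each group separately. A student neuron then copies its teacher neuron if the group has one member, and averages the group otherwise.

Separately fitted neurons need not stay in place once they are trained together. Şimşek et al. [1] proved that they do for the erf activation function, standard Gaussian inputs and a unit-orthonormal teacher. Their proof ends with an identity between explicit constants, and their summary [1, Table 1] suggests that the result may extend to odd activation functions.

We ask for which activation functions it does extend. Oddness turns out to be neither necessary nor sufficient. Averaging a group of neurons convolves the activation function with a Gaussian, and what matters is whether the result is again a rescaled neuron. We call activation functions with this property *self-similar*. Our contributions are the following.

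- For every self-similar activation function we give copy-average critical points and their loss in closed form (Theorem 4.1). Examples are sinusoids, the Gaussian bump and the Gaussian-smoothed ReLU.
- We prove a converse: apart from binomials such as $x+x^5$, no other activation function satisfying a mild assumption has such critical points for large groups at a generic teacher norm (Theorem 4.3). This singles out erf among sigmoidal functions, and the Gaussian-smoothed ReLU among smooth rectifiers (Corollary 4.4).
- For the other activation functions of [1], we show that copy-average configurations with $2\le n<k$ are never critical (Theorem 4.5).
- We show that all critical points ignore the directions orthogonal to the teacher, for all teachers and widths, if and only if the activation function is self-similar (Theorem 5.1).
- We compute the Morse index of all the critical points of Theorem 4.1 (Theorem 5.2). For erf, this locates exactly the transition from minimum to saddle that was observed numerically in [1] (Corollary 5.3).

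### 1.1 Related Work

The closest work is [1], which builds on the explicit erf loss and the symmetric fixed points of Saad and Solla [2]. Şimşek, Bendjeddou and Hsu [3] study the stability of an averaging neuron for general activation functions under the correlation loss, where student neurons do not interact. Our question concerns that interaction. Arjevani and Field [4] use permutation symmetry to decompose Hessians of ReLU networks, and we borrow this idea in Section 5.2. Conditional expectations and Hermite expansions are standard tools for Gaussian multi-index models [5].

Confinement to the teacher's span is known for one student neuron [1], under weight decay [6], and at second-order stationary points of regularized networks with biases [7]. It also holds at local minima of ReLU networks with non-negative outgoing weights [8], although ReLU networks have saddles outside the span [9]. Theorem 5.1 concerns all critical points, with no regularization, biases or sign conditions.

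The self-similar solutions of the heat equation are classical. So are the two tools behind our negative results, Chebyshev systems [10] and the parabolic maximum principle [11].

## 2 Setup

**Networks and loss:** For $x\sim\mathcal N(0,I_d)$ with $d\ge k$, let
$$f(x)=\sum_{i=1}^n a_i\sigma(w_i\cdot x),\qquad f^*(x)=\sum_{j=1}^k\sigma(\rho x_j),\qquad L=\mathbb E\,(f-f^*)^2 .$$
All $a_i$ and $w_i$ are trainable. By rotation invariance, this covers every teacher with unit outgoing weights and orthogonal incoming vectors of a common norm $\rho>0$. The unit-orthonormal teacher has $\rho=1$, and changing $\rho$ amounts to changing the gain of $\sigma$.

**Activation function:** Unless it is ReLU, $\sigma$ is smooth, and $\sigma$ and each of its derivatives are $O(e^{C|x|})$ for some $C$. As in [1], "erf" means $\operatorname{erf}(x/\sqrt2)$.

**Gaussian notation:** $Z$ is a standard Gaussian variable. Inner products of functions of one variable are taken with respect to its law, and $H_p$ are the orthonormal Hermite polynomials. We write $\sigma_r(y)=\sigma(ry)$ and $\sigma_\rho=\sum_p c_pH_p$. The heat and Ornstein–Uhlenbeck operators are
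$$P_\tau F(x)=\mathbb E\,F(x+\sqrt\tau Z),\qquad T_uF(y)=\mathbb E\,F\big(uy+\sqrt{1-u^2}\,Z\big),$$
and $T_uH_p=u^pH_p$.

**Copy-average configurations:** Let $S_1,\dots,S_n$ be a partition of $\{1,\dots,k\}$ into groups of sizes $\ell_i\ge1$. Let $\bar v_i=\ell_i^{-1/2}\mathbf 1_{S_i}$, $y_i=\bar v_i\cdot x$ and $f_i^*=\sum_{j\in S_i}\sigma(\rho x_j)$. A *copy-average (CA) configuration* satisfies three conditions for each $i$:

- $w_i=r_i\bar v_i$ and $a_ir_i\neq0$;
- $(w_i,a_i)$ is a critical point of the one-neuron loss with target $f_i^*$;
- $(r_i,a_i)=(\rho,1)$ if $\ell_i=1$.

For the activation functions of [1], non-trivial one-neuron critical points are automatically parallel to $\bar v_i$ [1, Theorem 5.1]. A configuration with sizes $(1,\dots,1,k-n+1)$ is called *$(n-1)$-copy-$1$-average*.

## 3 Foundations & Self-Similar Activation Functions

Each $x_j$ with $j\in S_i$ has correlation $u_i=\ell_i^{-1/2}$ with $y_i$. The conditional mean of the error made by neuron $i$ is therefore
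$$\mathbb E\big[f_i^*-a_i\sigma(w_i\cdot x)\mid y_i\big]=R_i(y_i),\qquad R_i=\ell_iT_{u_i}\sigma_\rho-a_i\sigma_{r_i}.$$
Two coefficients of these residuals determine the gradient.

**Lemma 3.1.** *A neuron $(r_i\bar v_i,a_i)$ with $a_ir_i\ne0$ is critical for the target $f_i^*$ if and only if*
$$\langle R_i,\sigma_{r_i}\rangle=\langle R_i,y\sigma_{r_i}'\rangle=0.\tag{1}$$
*Let $\mu_b=\langle R_b,1\rangle$ and $\lambda_b=\langle R_b,y\rangle$. At a CA configuration,*
$$-\tfrac12\partial_{a_i}L=\mathbb E[\sigma(r_iZ)]\sum_{b\ne i}\mu_b,$$
$$-\tfrac1{2a_i}\nabla_{w_i}L=\mathbb E[Z\sigma'(r_iZ)]\sum_{b\neq i}\mu_b\,\bar v_i+\mathbb E[\sigma'(r_iZ)]\sum_{b\ne i}\lambda_b\bar v_b .$$

*Proof.* Write $f^*-f=\sum_bG_b$ with $G_b=f_b^*-a_b\sigma(r_by_b)$. The function $G_b$ depends only on the coordinates in $S_b$ and is symmetric in them. Hence $\mathbb E[G_bx\mid y_b]=R_b(y_b)y_b\bar v_b$. The two left-hand sides equal $\sum_b\mathbb E[G_b\sigma(r_iy_i)]$ and $\sum_b\mathbb E[G_b\sigma'(r_iy_i)x]$. The terms $b=i$ form the one-neuron gradient and give (1). The other terms factor by independence. ∎

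**Remark 3.2.** The groups must cover the teacher. A teacher neuron $j$ that belongs to no group contributes $-2a_i\,\mathbb E[\sigma'(r_iZ)]\,c_1$ to coordinate $j$ of $\nabla_{w_i}L$, which is non-zero for erf. Thus [1, Theorem 4.2], which allows $\sum_i\ell_i\le k$, should be read with equality.

We call $\sigma$ **self-similar** if, for some real $\alpha$ and $\beta$,
$$\sigma''(x)=\alpha x\sigma'(x)+\beta\sigma(x).\tag{2}$$
For $\alpha\neq0$, the solutions are expressed by Kummer's confluent hypergeometric function. All solutions are analytic, and for analytic $\sigma$ equation (2) is equivalent to
$$\sigma^{(p+2)}(0)=(\alpha p+\beta)\,\sigma^{(p)}(0)\qquad\text{for all }p\ge0.\tag{3}$$

**Lemma 3.3.** *If $\sigma$ satisfies (2), $\tau\ge0$ and $\alpha\tau<1$, then*
$$P_\tau\sigma(x)=\nu(\tau)\,\sigma(\kappa(\tau)x),\qquad \kappa(\tau)=(1-\alpha\tau)^{-1/2},\qquad \nu(\tau)=(1-\alpha\tau)^{-\beta/(2\alpha)},$$
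*where $\nu(\tau)=e^{\beta\tau/2}$ if $\alpha=0$.*

*Proof.* We have $\kappa'=\alpha\kappa^3/2$ and $\nu'=\beta\kappa^2\nu/2$. By (2), $U(x,s)=\nu(s)\sigma(\kappa(s)x)$ solves $U_s=U_{xx}/2$. Hence $P_{\tau-s}U(\cdot,s)$ does not depend on $s\in[0,\tau]$. ∎

## 4 Copy-Average Critical Points

### 4.1 Exact Averaging

**Theorem 4.1.** *Assume (2) and $\alpha\rho^2\le1$. To a group of size $\ell$ assign the neuron*
$$r_\ell=\frac{\rho\,\kappa(\tau_\ell)}{\sqrt\ell},\qquad a_\ell=\ell\,\nu(\tau_\ell),\qquad\text{where }\tau_\ell=\rho^2\Big(1-\frac1\ell\Big).$$
*For every partition, this gives a CA configuration that is a critical point of $L$. It satisfies*
$$f=\mathbb E[f^*\mid y_1,\dots,y_n],\qquad L=\sum_{p\ge2}c_p^2\Big(k-\sum_{i=1}^n\ell_i^{2-p}\Big).$$
*Among these points, $(n-1)$-copy-$1$-average has the smallest loss.*

*Proof.* For $u=\ell^{-1/2}$ we have $T_u\sigma_\rho(y)=(P_{\tau_\ell}\sigma)(u\rho y)$. So every $R_i$ vanishes by Lemma 3.3. This proves the formula for $f$, and Lemma 3.1 gives criticality. Neuron $i$ computes $\phi_i(y_i)$, where
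$$\phi_i=\ell_iT_{u_i}\sigma_\rho=\sum_pc_p\,\ell_i^{1-p/2}H_p.\tag{4}$$
The loss is $\operatorname{Var}f^*-\sum_i\operatorname{Var}\phi_i$, which is the stated sum. The last claim follows because $\ell^{2-p}$ is convex in $\ell$. ∎

The condition on $\rho$ is empty when $\alpha\le0$. The table lists examples at $\rho=1$. Its first row recovers [1, Corollary 5.2].

| $\sigma(x)$ | $(\alpha,\beta)$ | $r_\ell$ | $a_\ell$ |
|---|---|---|---|
| erf, Gaussian distribution function | $(-1,0)$ | $(2\ell-1)^{-1/2}$ | $\ell$ |
| $\mathbb E\max(0,x+Z)$ | $(-1,1)$ | $(2\ell-1)^{-1/2}$ | $\ell(2-1/\ell)^{1/2}$ |
| $e^{-x^2/2}$ | $(-1,-1)$ | $(2\ell-1)^{-1/2}$ | $\ell(2-1/\ell)^{-1/2}$ |
| $\sin(x+c)$ | $(0,-1)$ | $\ell^{-1/2}$ | $\ell e^{-(1-1/\ell)/2}$ |
| $e^x$ | $(0,1)$ | $\ell^{-1/2}$ | $\ell e^{(1-1/\ell)/2}$ |

### 4.2 Classification

Lemma 3.1 asks much less than $R_i=0$. For odd $\sigma$, it asks for only one scalar identity per group beyond (1). There is indeed a second way to satisfy it.

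We call $\sigma$ a **binomial** if $\sigma(x)=sx^\varepsilon+s'x^q$, where $ss'\ne0$, $\varepsilon\in\{0,1\}$ and $q-\varepsilon$ is a positive even integer. In this case $y^\varepsilon$ is a combination of $\sigma_r$ and $y\sigma_r'$, so (1) and parity already give $\mu_i=\lambda_i=0$. Under the following assumption there is no third way.

**Assumption 4.2.** *The function $\sigma$ is real-analytic and not affine. Moreover, $\sigma''$ is even, or $\sigma''$ is odd, or $\sigma''(0)\sigma'''(0)\neq0$.*

This holds for tanh, sigmoid, arctan, softplus, GELU and SiLU. By (3), it also holds for all non-affine self-similar functions.

**Theorem 4.3.** *Let $\sigma$ satisfy Assumption 4.2.*

*(i) Suppose that $\sigma$ is self-similar or a binomial. For every sufficiently small $\rho$, there are neurons $(r_\ell,a_\ell)_{\ell\ge1}$ with $r_\ell\to0$ that give a critical CA configuration for every $k$ and every partition.*

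*(ii) Suppose that $\sigma$ is neither. There is a set $\mathcal E$ with no accumulation point in $(0,\infty)$ such that the following holds for $\rho\notin\mathcal E$. There is no sequence of critical $(n-1)$-copy-$1$-average configurations with $n\ge2$ in which the averaging neuron has $\ell\to\infty$ and $r\to0$.*

The condition $r\to0$ is a weak form of the damping $r\le\ell^{-1/2}$ found in [1].

*Proof sketch.* As $r\to0$, the orthogonality conditions on $R$ become orthogonality to monomials. This forces the first Hermite coefficients of the student neuron to match those of its group. Eliminating $a$ and $r$ leaves an identity in $\rho$. For odd $\sigma$, it reads
$$\frac{\mathbb E\sigma'(\rho Z)\;\mathbb E\sigma^{(5)}(\rho Z)}{(\mathbb E\sigma'''(\rho Z))^2}=\frac{\sigma'(0)\,\sigma^{(5)}(0)}{\sigma'''(0)^2}.$$
If this holds on a non-discrete set of norms, it is a differential equation in $\rho$, and it integrates to (2). The full proof is in Appendix B. *End of proof sketch.*

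We call $\sigma$ *sigmoidal* if it is bounded and monotone. We call it a *rectifier* if $\sigma(x)\to0$ as $x\to-\infty$ and $\sigma(x)/x\to1$ as $x\to\infty$. For these shapes, no condition on $r$ is needed.

**Corollary 4.4.** *Let $\sigma$ satisfy Assumption 4.2 and be sigmoidal or a rectifier. Suppose that $\sigma$ is not of the form*
$$b_0+b_1\operatorname{erf}(b_2x)\qquad\text{or}\qquad\mathbb E\max(0,x+bZ).$$
*Then, for each $\rho$ outside a discrete set, no $(n-1)$-copy-$1$-average configuration with $n\ge2$ is critical once $k-n$ is large enough. For the two displayed families, Theorem 4.1 applies at every $\rho$.*

### 4.3 Tanh, Sigmoid, Softplus and ReLU

Theorem 4.3 leaves room for exceptional norms and for small groups. Neither exception occurs for the remaining activation functions of [1].

**Theorem 4.5.** *Let $\sigma$ be tanh, the logistic sigmoid, softplus with any sharpness, or ReLU. For every $\rho>0$ and all $2\le n<k$, no CA configuration is a critical point.*

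*Proof sketch.* For the three smooth functions, criticality forces the residual of an averaging neuron to have three positive zeros. It follows that a Gaussian smoothing of $\operatorname{sech}^2$ meets a rescaled $\operatorname{sech}^2$ three times on $(0,\infty)$. A maximum principle shows that it can do so at most twice. The full proof is in Appendix C. *End of proof sketch.*

## 5 Loss Landscape for Self-Similar Activation Functions

### 5.1 Critical Points and the Teacher's Span

The other structural result of [1] is that one-neuron critical points lie in the span of an orthogonal teacher. Its extension to all widths and teachers is governed by the same equation. In this subsection only, the teacher is an arbitrary network $\sum_jb_j\sigma(v_j\cdot x)$, and $V=\operatorname{span}\{v_j\}$. Assumption 4.2 is not needed.

**Theorem 5.1.** *The following are equivalent.*

*(i) The activation function is self-similar.*

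*(ii) For every teacher, every $d$ and every $n$, the student function at every critical point of $L$ depends only on the projection of $x$ onto $V$.*

The proof is in Appendix D.

### 5.2 Morse Index

The Morse index of a critical point is the number of negative eigenvalues of its Hessian. For $\sigma$ that is not a polynomial of degree at most two, define
$$A(\ell)=\frac{c_1^2}{\sum_{p\ge3}p\,c_p^2\,\ell^{1-p}},\qquad B(\ell)=\frac{c_1^2}{\sum_{p\ge3}p(p-2)\,c_p^2\,\ell^{1-p}}.$$
We call group $b$ **dominant** if
$$B(\ell_b)\ \ge\ 1+\sum_{i\ne b}A(\ell_i).\tag{5}$$
Since $B\le A$ and $A$ is non-decreasing, a dominant group is strictly larger than every other group. In particular, there is at most one.

**Theorem 5.2.** *Consider a critical point from Theorem 4.1, where $n<k$ and $\sigma$ is not a polynomial of degree at most two. Its Morse index is*
$$\sum_{b\text{ not dominant}}(\ell_b-1).$$
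*The Hessian is invertible unless equality holds in (5) for some group.*

*Consequently, every such point with two or more averaging neurons is a strict saddle. The $(n-1)$-copy-$1$-average point is a strict local minimum if $B(k-n+1)>1+(n-1)A(1)$, and a strict saddle if the reverse strict inequality holds.*

The proof is in Appendix E. It shows that an averaging neuron always improves its fit to the nonlinear part of its group by tilting towards some of the members. Doing so creates an error in the linear part. The group is stable when the other neurons cannot cancel this error cheaply, and $A(\ell_i)$ measures how well neuron $i$ can do so.

**Corollary 5.3.** *For erf and the unit-orthonormal teacher, let $\chi_\ell=2\ell/\sqrt{4\ell^2-1}$. Then*
$$A(\ell)=\frac1{\chi_\ell-1},\qquad B(\ell)=\frac1{\chi_\ell^3-2\chi_\ell+1}.$$
*The $(n-1)$-copy-$1$-average point is a strict local minimum if $n<N(k-n)$ and a strict saddle if $n>N(k-n)$, where*
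$$N(h)=1+\frac{B(h+1)-1}{3+2\sqrt3}=\frac{8(h+1)^2}{3+2\sqrt3}+O(1).$$

*Proof.* For erf, $g(t)=\sum_pc_p^2t^p=\frac2\pi\arcsin\frac t2$ [2]. At $t=1/\ell$ we get $g'(t)=c_1^2\chi_\ell$ and $tg''(t)=c_1^2(\chi_\ell^3-\chi_\ell)$. The denominators in the definitions of $A$ and $B$ are $g'(t)-c_1^2$ and $tg''(t)-g'(t)+c_1^2$. Finally, $A(1)=3+2\sqrt3$ and $\chi_\ell=1+\frac1{8\ell^2}+O(\ell^{-4})$. ∎

For $k-n=1,2,3$, the point is a local minimum exactly when $n\le5$, $n\le11$ and $n\le19$, respectively. This accounts for the sign changes of the smallest eigenvalue reported in [1, Figure 6]. For large $n$, the transition is at $k-n\approx0.899\sqrt n$. The point is therefore a local minimum at every fixed ratio $n/k<1$ once $k$ is large.

## 6 Conclusion & Future Directions

Copy-average configurations are critical for erf because an averaging erf neuron equals the conditional expectation of its group. This holds for the solutions of (2). Under Assumption 4.2, and apart from binomials, even the weaker requirement of criticality forces (2). The same equation confines all critical points to the teacher's span and makes the Hessian explicit.

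We have not classified activation functions at a single prescribed norm, where accidents can occur. For example, if $\sigma$ is odd and $\mathbb E\sigma'(\rho Z)=0$, Lemma 3.1 makes every $(n-1)$-copy-$1$-average configuration critical. We also do not know whether the last condition in Assumption 4.2 can be dropped.

## References

[1] B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea. Should under-parameterized student networks copy or average teacher weights? NeurIPS 2023, arXiv:2311.01644.

[2] D. Saad, S. A. Solla. On-line learning in soft committee machines. *Physical Review E* 52, 1995.

[3] B. Şimşek, A. Bendjeddou, D. Hsu. Learning Gaussian multi-index models with gradient flow: time complexity and directional convergence. AISTATS 2025.

[4] Y. Arjevani, M. Field. Analytic characterization of the Hessian in shallow ReLU models: a tale of symmetry. NeurIPS 2020.

[5] A. Bietti, J. Bruna, L. Pillaud-Vivien. On learning Gaussian multi-index models with gradient flow. Preprint, 2023.

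[6] A. Mousavi-Hosseini, S. Park, M. Girotti, I. Mitliagkas, M. A. Erdogdu. Neural networks efficiently learn low-dimensional representations with SGD. ICLR 2023.

[7] N. Tsikouras, Y. Pantis, I. Mitliagkas, C. Tzamos. A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.

[8] J. P. Zimmermann, M. Grillo, A. Balakin, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

[9] B. Li, M. Li, D. Wu, T. Wang. Gradient descent on two ReLU neurons: global landscape and bifurcation dynamics. arXiv:2610.42118.

[10] S. Karlin, W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics.* Interscience, 1966.

[11] M. H. Protter, H. F. Weinberger. *Maximum Principles in Differential Equations.* Prentice-Hall, 1967.

## A Summary of Results

| Activation function | CA configurations critical, $2\le n<k$ | All critical points ignore $V^\perp$, for all teachers |
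|---|---|---|
| Self-similar | yes, those of Theorem 4.1 | yes |
| Binomial, not self-similar | yes | no |
| Tanh, sigmoid, softplus | never | no |
| Any other under Assumption 4.2 | not in general, see Theorem 4.3(ii) | no |

## B Classification of Activation Functions

### B.1 Orthogonality Forces Zeros

We call smooth functions $F_1,\dots,F_m$ on $(0,\infty)$ a *Chebyshev system* if, for each $i\le m$, every non-trivial combination of $F_1,\dots,F_i$ has at most $i-1$ zeros, counted with multiplicity. Distinct monomials form such a system by Descartes' rule of signs. The following lemma is classical [10].

**Lemma B.1.** *A continuous function $G$ that is orthogonal to a Chebyshev system $F_1,\dots,F_m$, with respect to a positive weight on $(0,\infty)$, has at least $m$ zeros there.*

*Proof.* Otherwise $G$ changes sign at exactly $i-1$ points for some $i\le m$. Some non-trivial combination $F$ of $F_1,\dots,F_i$ vanishes at these points. These zeros are simple, and $F$ has no others. So $FG$ has a constant sign and finitely many zeros, and its integral is non-zero. ∎

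In particular:

$(*)$ *If a combination of at most three monomials of one parity is orthogonal to three distinct monomials of that parity, then it is zero.*

Below, $\Pi$ is the orthogonal projection onto the complement of $\operatorname{span}\{1,y\}$. We divide the residual and the outgoing weight by $\ell$, so that
$$R=T_u\sigma_\rho-a\sigma_r,\qquad u=\ell^{-1/2}.$$

### B.2 Proof of Theorem 4.3(i)

The self-similar case is Theorem 4.1. Let $\sigma=sx^\varepsilon+s'x^q$ and $t=r/\rho$. By Lemma 3.1 and parity, it suffices to make
$$R=s\rho^\varepsilon(u^\varepsilon-at^\varepsilon)y^\varepsilon+s'\rho^q(T_uy^q-at^qy^q)$$
orthogonal to $\Pi y^q$ and $y^\varepsilon$. These conditions are
$$at^q=\vartheta:=\frac{\langle T_u\Pi y^q,\Pi y^q\rangle}{\|\Pi y^q\|^2},\qquad at^\varepsilon=u^\varepsilon+\frac{s'}s\rho^{q-\varepsilon}(u^\varepsilon-\vartheta)\,\mathbb EZ^{q+\varepsilon}.$$
We have $0<\vartheta\le u^{\varepsilon+2}$. For small $\rho$, uniformly in $\ell$, the right-hand side of the second equation is at least $u^\varepsilon/2$. So there is a solution $a,t>0$, and it satisfies $t^{q-\varepsilon}\le2u^2\to0$. For $\ell=1$, it is $a=t=1$. ∎

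### B.3 Proof of Theorem 4.3(ii)

Assume that $\sigma$ is not a binomial. We show that if the norms admitting a sequence as in (ii) accumulate in $(0,\infty)$, then $\sigma$ is self-similar.

**Notation.** Let $s_p=\sigma^{(p)}(0)/p!$ and $m_p(S)=\mathbb E\,\sigma^{(p)}(\sqrt SZ)$. Each $m_p$ is smooth on $[0,\infty)$ and analytic on $(0,\infty)$. Gaussian integration by parts gives
$$m_{p+2}=2m_p',\qquad \sqrt{p!}\,\langle R,H_p\rangle=(u\rho)^pm_p(\rho^2)-ar^pm_p(r^2).\tag{6}$$
Since $\sigma$ is analytic, $m_p\equiv0$ if and only if $\sigma^{(p)}$ is odd.

By Taylor's formula and the growth bound, $\sigma_r=\sum_{p<M}s_pr^py^p+O(|r|^M)$ in $L^2$ for every $M$ as $r\to0$. The same holds for $y\sigma_r'$, with coefficients $ps_p$. Let $q<q'$ be the two smallest exponents $p\ge2$ with $s_p\ne0$. The exponent $q$ exists, while $q'$ may not. We write $\asymp$ when the ratio of absolute values stays between two positive constants.

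Call $\rho$ *regular* if $m_p(\rho^2)\neq0$ for every $p\le3$ with $m_p\not\equiv0$. The other norms have no accumulation point in $(0,\infty)$. Fix a regular $\rho$ that admits a sequence as in (ii), so that $u\to0$ and $r\to0$. We pass to subsequences freely.

**Step 1: orthogonality.** Apply Lemma 3.1 to a copying neuron. This gives $m_0(\rho^2)\langle R,1\rangle=m_1(\rho^2)\langle R,y\rangle=0$. If $m_0\equiv0$, then $R$ is odd, and if $m_1\equiv0$, then $R$ is even. Together with (1), we get in all cases
$$R\perp1,\ y,\ \sigma_r,\ y\sigma_r'.$$
Hence $\Pi T_u\sigma_\rho=a\Pi\sigma_r+R$ is an orthogonal decomposition, and
$$\|a\Pi\sigma_r\|\le\|\Pi T_u\sigma_\rho\|=O(u^2).\tag{7}$$
Moreover,
$$\frac{\Pi\sigma_r}{s_qr^q}\to\Pi y^q,\qquad\frac{\Pi(y\sigma_r'-q\sigma_r)}{(q'-q)s_{q'}r^{q'}}\to\Pi y^{q'},$$
where the second limit applies if $q'$ exists. We conclude:

$(**)$ *Every $L^2$-limit of scalar multiples of $R$ is orthogonal to $1$, $y$, $y^q$ and, if $q'$ exists, to $y^{q'}$.*

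**Step 2: the lowest exponents.** Suppose that $\sigma$ has a non-zero part of parity $\varepsilon\in\{0,1\}$, and let $e$ be the lowest exponent in that part. From $\langle R,y^\varepsilon\rangle=0$ we get $ar^e\asymp u^\varepsilon$. From (7) we get $ar^q=O(u^2)$. So $r^{q-e}\to0$, and $e<q$. By the definition of $q$, this means $e=\varepsilon$. Thus
$$s_\varepsilon\neq0,\qquad ar^\varepsilon\asymp u^\varepsilon.\tag{8}$$

**Step 3: $\sigma$ is neither even nor odd.** By (8), $a\asymp1$ and $r\asymp u$. Therefore $R=b_2H_2+b_3H_3+O(u^4)$, where $b_p=\langle R,H_p\rangle$.

We claim that $b_2,b_3=O(u^4)$. If not, $R/(|b_2|+|b_3|)$ has a non-zero limit $G\in\operatorname{span}\{H_2,H_3\}$. Assumption 4.2 leaves three cases.

- If $s_2s_3\ne0$, then $(q,q')=(2,3)$.
- If $\sigma''$ is even, then $b_3=0$, $q$ is even and $\langle H_2,y^q\rangle\neq0$.
- If $\sigma''$ is odd, then $b_2=0$, $q$ is odd and $\langle H_3,y^q\rangle\ne0$.

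In each case $(**)$ gives $G=0$, which proves the claim.

By (6), we now have $(u\rho)^pm_p(\rho^2)=ar^pm_p(0)+o(u^p)$ for $0\le p\le3$. Eliminating $a$ and $r/u$ yields
$$\frac{m_0m_2}{m_1^2}(\rho^2)=\frac{m_0m_2}{m_1^2}(0),\qquad\frac{m_0^2m_3}{m_1^3}(\rho^2)=\frac{m_0^2m_3}{m_1^3}(0).\tag{9}$$

**Step 4: $\sigma$ has parity $\varepsilon$.** Here $q'$ exists, because $s_\varepsilon\neq0$ and $\sigma$ is not a binomial. Since $\sigma$ is not affine and $\rho$ is regular,
$$\Pi T_u\sigma_\rho=c_{\varepsilon+2}u^{\varepsilon+2}H_{\varepsilon+2}+O(u^{\varepsilon+4}),\qquad c_{\varepsilon+2}\neq0.$$
By the inequality in (7), we may assume that $as_qr^q/u^{\varepsilon+2}$ converges to some $b$. Then
$$R/u^{\varepsilon+2}\to c_{\varepsilon+2}H_{\varepsilon+2}-b\,\Pi y^q.$$
This limit is a combination of $y^\varepsilon$, $y^{\varepsilon+2}$ and $y^q$, so it vanishes by $(*)$ and $(**)$. Hence $q=\varepsilon+2$ and $b\ne0$. With (8), this gives $r\asymp u$ and $a\asymp1$.

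It follows that $R=b_{\varepsilon+2}H_{\varepsilon+2}+b_{\varepsilon+4}H_{\varepsilon+4}+O(u^{\varepsilon+6})$. Both coefficients are $O(u^{\varepsilon+6})$. Otherwise, multiples of $R$ would converge to a non-zero combination of $y^\varepsilon,y^{\varepsilon+2},y^{\varepsilon+4}$, contradicting $(*)$ and $(**)$. Using (6) for $p=\varepsilon,\varepsilon+2,\varepsilon+4$ as in Step 3, we obtain
$$\frac{m_\varepsilon m_{\varepsilon+4}}{m_{\varepsilon+2}^2}(\rho^2)=\frac{m_\varepsilon m_{\varepsilon+4}}{m_{\varepsilon+2}^2}(0).\tag{10}$$

**Step 5: integration.** Suppose that the norms admitting a sequence accumulate in $(0,\infty)$. Then so do the regular ones among them. After clearing denominators, (9) or (10) holds for all $S=\rho^2>0$ by analyticity. We work near $S=0$. There $m_0,m_1\neq0$ in the case of (9), and $m_\varepsilon,m_{\varepsilon+2}\neq0$ in the case of (10).

We claim that, for some $\alpha,\beta$ and both $\varepsilon=0,1$,
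$$2(1-\alpha S)\,m_\varepsilon'(S)=(\beta+\varepsilon\alpha)\,m_\varepsilon(S).\tag{11}$$

In the case of (10), $(m_\varepsilon/m_\varepsilon')'=1-m_\varepsilon m_\varepsilon''/(m_\varepsilon')^2$ is constant. So $m_\varepsilon/m_\varepsilon'$ is affine and non-zero at $0$, which is (11). For the other parity, both sides of (11) vanish.

In the case of (9), denote the two constant ratios by $K_2$ and $K_3$, and let $z=(m_0/m_1)^2$. Then $2zm_0'=K_2m_0$ and $2zm_1'=K_3m_1$, so $z'=K_2-K_3$. This gives (11) with $\alpha=(K_3-K_2)/z(0)$ and $\beta=K_2/z(0)$.

Differentiate (11) $i$ times at $S=0$, and use $\sigma^{(\varepsilon+2i)}(0)=2^im_\varepsilon^{(i)}(0)$. The result is (3) for $p=\varepsilon+2i$. Hence $\sigma$ is self-similar. ∎

### B.4 Proof of Corollary 4.4

A binomial is neither sigmoidal nor a rectifier. Suppose that $\sigma$ is self-similar, and compare both sides of Lemma 3.3 at infinity for small $\tau$.

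- If $\sigma$ is sigmoidal, one of its limits at $\pm\infty$ is non-zero. So $\nu\equiv1$ and $\beta=0$. Then $\sigma'\propto e^{\alpha x^2/2}$, and boundedness gives $\alpha<0$.
- If $\sigma$ is a rectifier, then $\nu\kappa\equiv1$, so $\beta=-\alpha$. Differentiating (2) gives $\sigma''\propto e^{\alpha x^2/2}$, and linear growth gives $\alpha<0$. The behavior at $\pm\infty$ fixes the remaining constants.

These are the two displayed families. Both have $\alpha<0$, so Theorem 4.1 applies at every norm.

For any other $\sigma$, Theorem 4.3(ii) applies. It remains to show that $r\to0$ along any sequence of critical configurations with $\ell\to\infty$ at a regular norm. The orthogonality relations and (7) were derived without using $r\to0$. They give $\|a\sigma_r\|\ge\max(|c_0|,|c_1|u)$, and hence $\|\Pi\sigma_r\|/\|\sigma_r\|=O(u)$. This ratio is continuous and positive for $r\neq0$. It has positive limits as $r\to\pm\infty$, since $\sigma_r/\|\sigma_r\|$ tends to a non-constant step function or to a multiple of $\max(0,\pm y)$. Therefore $r\to0$. ∎

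## C Tanh, Sigmoid, Softplus and ReLU

### C.1 Helper Lemmas

**Lemma C.1.** *For $\tau,r>0$ and $b\in\mathbb R$, the function $P_\tau\operatorname{sech}^2(x)-b\operatorname{sech}^2(rx)$ has at most two zeros in $(0,\infty)$.*

*Proof.* Let $F(x,\tau)=P_\tau\operatorname{sech}^2(x)$, and set
$$h=-\frac{F_x}{2F},\qquad Q=h_x+h^2,\qquad v=Q_x.$$
Each derivative of $\operatorname{sech}^2$ is bounded in absolute value by a multiple of $\operatorname{sech}^2$. So $h$ and all its $x$-derivatives are bounded on $\mathbb R\times[0,\infty)$. The function $(\operatorname{sech}^2)'$ is odd and negative on $(0,\infty)$, and $P_\tau$ preserves this property. Hence $h>0$ for $x>0$.

From $F_\tau=F_{xx}/2$ we obtain successively
$$h_\tau=\tfrac12h_{xx}-2hh_x,\qquad Q_\tau=\tfrac12Q_{xx}-2hQ_x-3h_x^2.$$
Differentiating once more and substituting $h_{xx}=v-2hh_x$ gives
$$v_\tau-\tfrac12v_{xx}+2hv_x+8h_xv=12\,h\,h_x^2.\tag{12}$$
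At $\tau=0$ we have $h=\tanh$ and $Q\equiv1$, so $v=0$. At $x=0$ we have $v=0$, because $Q$ is even. On the quadrant $x,\tau\ge0$, the right-hand side of (12) is non-negative, and $v$ and the coefficients are bounded. The maximum principle for bounded solutions [11, Chapter 3] gives $v\ge0$ there.

Fix $\tau>0$. If $v(\cdot,\tau)\equiv0$, then $v_\tau\le0$ for $x>0$ at that time, whereas (12) gives $v_\tau=12hh_x^2$, which is positive somewhere. So $v(\cdot,\tau)$ is a non-zero analytic function, and $Q$ is strictly increasing on $(0,\infty)$.

Now $\omega=F^{-1/2}$ satisfies $\omega''=Q\omega$. Let $W=\omega'\cosh(rx)-r\omega\sinh(rx)$. Then $W(0)=0$ and
$$W'=(Q-r^2)\,\omega\cosh(rx).$$
So $W'$ has at most one positive zero, and by Rolle's theorem so has $W$. Since $(\omega/\cosh(rx))'=W/\cosh^2(rx)$, the function $\omega/\cosh(rx)$ takes each value at most twice on $(0,\infty)$. This proves the lemma for $b>0$. For $b\le0$ there are no zeros. ∎

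**Lemma C.2.** *Both $(x,\ \tanh x,\ x\operatorname{sech}^2x)$ and $(1,\ \log(2\cosh x),\ x\tanh x)$ are Chebyshev systems.*

*Proof.* Let $G$ be a non-trivial combination with coefficients $b_1,b_2,b_3$. For the first system, $G(0)=0$ and
$$\big(G'\cosh^2x\big)'=\sinh(2x)\Big[b_1-b_3\operatorname{sech}^2x\,\Big(1+\frac{2x}{\sinh2x}\Big)\Big].$$
For the second,
$$G'=\tanh x\,\Big[b_2+b_3\Big(1+\frac{2x}{\sinh2x}\Big)\Big].$$
The functions $\operatorname{sech}^2x$ and $1+2x/\sinh2x$ are positive with negative derivatives on $(0,\infty)$. If $b_3\ne0$, each bracket therefore has at most one zero, counted with multiplicity, and Rolle's theorem bounds the number of positive zeros of $G$ by two. If $b_3=0$, the bracket is constant. When this constant is non-zero, $G$ has at most one positive zero, and when it is zero, $G$ has none. The first function of each system has no positive zero. ∎

### C.2 Proof of Theorem 4.5

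Rescaling the argument of $\sigma$ only changes $\rho$, and rescaling its values only multiplies $L$ by a constant. We may therefore take $\sigma(x)$ to be one of
$$\tanh x,\qquad1+\tanh x,\qquad x+\log(2\cosh x),\qquad\max(0,x).$$
Lemma 3.1 also holds for ReLU, since all $w_i\neq0$.

Suppose that a CA configuration is critical. Since $n\geq2$ and $\mathbb E\sigma'(r_iZ)>0$, all $\lambda_b$ vanish. For sigmoid and softplus we also have $\mathbb E\sigma(r_iZ)>0$. Then $\sum_{b\ne i}\mu_b=0$ for every $i$, so all $\mu_b$ vanish.

Some group has size $\ell\ge2$. In the variable $x=\rho y/\sqrt\ell$, its residual divided by $\ell$ has the form
$$R(x)=P_\tau\sigma(x)-a\sigma(rx),\qquad\tau>0,\quad ar\ne0.$$
Under a centered Gaussian weight, $R$ is orthogonal to $x$, $\sigma(rx)$ and $x\sigma'(rx)$. For sigmoid and softplus, it is also orthogonal to $1$.

*Tanh.* We may assume $r>0$. Since $R$ is odd, Lemmas B.1 and C.2 give it three positive zeros. As $R(0)=0$, the derivative $R'=P_\tau\operatorname{sech}^2(x)-ar\operatorname{sech}^2(rx)$ has three positive zeros. This contradicts Lemma C.1.

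*Sigmoid.* The even part of $R$ is the constant $1-a$, which vanishes because $R\perp1$. We are then in the tanh case.

*Softplus.* The odd part of $R$ is $(1-ar)x$, so $ar=1$. From $R\perp1$ we get $a>0$, and hence $r>0$. Now $R$ is even and orthogonal to $1$, $\log(2\cosh rx)$ and $x\tanh rx$, so it has three positive zeros. Therefore $R'=P_\tau\tanh(x)-\tanh(rx)$ has two positive zeros. It also vanishes at $0$ and tends to $0$ at infinity. So $R''$ has three positive zeros, which contradicts Lemma C.1.

*ReLU.* Since $R$ is orthogonal to $x$ and $\sigma(rx)$, it is orthogonal to $\sigma(-rx)$. But $R=P_\tau\sigma>0$ wherever $\sigma(-rx)>0$. ∎

## D Proof of Theorem 5.1

**(i) implies (ii).** At a critical point, $f-f^*$ is orthogonal to every $\sigma(w_i\cdot x)$ and to every coordinate of $a_i\sigma'(w_i\cdot x)x$. Let $\xi\perp V$ be a unit vector. The function $(\xi\cdot x)\,\partial_\xi f$ is a combination of these functions. By (2), so is
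$$\partial_\xi^2f=\sum_ia_i(w_i\cdot\xi)^2\big[\alpha(w_i\cdot x)\sigma'(w_i\cdot x)+\beta\sigma(w_i\cdot x)\big].$$
Since $\partial_\xi f^*=0$, Gaussian integration by parts gives
$$0=\mathbb E\big[(f-f^*)\big((\xi\cdot x)\partial_\xi f-\partial_\xi^2f\big)\big]=\mathbb E\,(\partial_\xi f)^2.$$

**(ii) implies (i).** Suppose that $\sigma$ is not self-similar. In particular, it is not constant. Take $d=3$, $s=x_1+x_3$ and the one-neuron student $f=\sigma(s)$. We construct a teacher that uses only $x_1,x_2$ and makes this student critical. Let
$$\mathcal T=\operatorname{span}\{\sigma(s),\ s\sigma'(s),\ x_3\sigma'(s)\},$$
$$\mathcal G=\operatorname{span}\{\sigma(rx_1+tx_2)+\sigma(rx_1-tx_2):r,t\in\mathbb R\}.$$

If $F\in\mathcal T$ has coefficients $b_1,b_2,b_3$, then
$$\bar F:=\mathbb E[F\mid x_1]=P_1(b_1\sigma+b_2x\sigma'+b_3\sigma'').$$
The operator $P_1$ is injective on continuous functions of exponential growth, by uniqueness of the two-sided Laplace transform. So $\bar F=0$ implies $b_1\sigma+b_2x\sigma'+b_3\sigma''=0$. Since $\sigma$ is not self-similar, this forces $b_3=0$, and then $F=0$.

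Suppose that $F\in\mathcal T$ is orthogonal to $\mathcal G$. Then $\bar F$ is orthogonal to $\psi_{r,t}(x_1)=\mathbb E\,\sigma(rx_1+tZ)$ for all $r,t$. It is therefore orthogonal to $\psi$, $\partial_r\psi$ and $\partial_t\psi$ at $(r,t)=(1,1)$. But $\bar F$ is a combination of these three functions, so $\bar F=0$ and $F=0$.

Thus the orthogonal projection maps $\mathcal G$ onto $\mathcal T$. Choose $f^*\in\mathcal G$ whose projection is $f$. Then $f-f^*\perp\mathcal T$. Also $f-f^*\perp x_2\sigma'(s)$, because $f-f^*$ is even in $x_2$. The student is critical and depends on $x_3$, so (ii) fails. ∎

## E Proof of Theorem 5.2

With $\phi_i$ as in (4), write the perturbed student as
$$\sum_i(1+\eta_i)\,\phi_i(y_i+\zeta_i\cdot x),\qquad\eta_i\in\mathbb R,\quad\zeta_i\in\mathbb R^d.$$
This is an invertible affine change of parameters, so it preserves the index and the nullity. Let $\Delta=f-f^*$ at the critical point. The second-order term of the loss is
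$$\mathcal Q=\mathbb E\Big(\sum_i\big(\eta_i\phi_i+\phi_i'\,\zeta_i\cdot x\big)\Big)^2+\sum_i\mathbb E\Big[\Delta\big(2\eta_i\phi_i'\,\zeta_i\cdot x+\phi_i''\,(\zeta_i\cdot x)^2\big)\Big],$$
where $\phi_i$ and its derivatives are evaluated at $y_i$.

**Block decomposition.** Let $Y=\operatorname{span}\{\bar v_i\}$, write $x=x_Y+x_\perp$, and let $\mathbf y=(y_1,\dots,y_n)$. Let $U_b$ be the space of vectors supported on $S_b$ with coordinate sum zero, so that $\dim U_b=\ell_b-1$. Let $U_0$ be the span of the last $d-k$ coordinate vectors. Then $Y^\perp=U_0\oplus U_1\oplus\dots\oplus U_n$.

Theorem 4.1 gives $\mathbb E[\Delta\mid\mathbf y]=0$, and symmetry within the groups gives $\mathbb E[\Delta x_\perp\mid\mathbf y]=0$. The Hessian of $f^*$ in $x$ is diagonal. For $j\in S_b$, its $j$-th entry has conditional mean $T_{u_b}\sigma_\rho''=\phi_b''$. Integrating by parts twice in $x_\perp$, we get
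$$\mathbb E[\Delta\,x_\perp x_\perp^{\top}\mid\mathbf y]=-\sum_{b=1}^n\phi_b''(y_b)\operatorname{Proj}_{U_b}.$$

Choose an orthonormal basis of each $U_b$. Then $\mathcal Q$ is the direct sum of the form
$$\mathcal Q_Y=\mathbb E\Big(\sum_i\eta_i\phi_i+\sum_{i,i'}z_{ii'}\phi_i'\,y_{i'}\Big)^2,\qquad z_{ii'}=\zeta_i\cdot\bar v_{i'},$$
and of one form in the variables $t_i=\zeta_i\cdot\xi$ for each basis vector $\xi$. For $\xi\in U_0$ and for $\xi\in U_b$ with $b\ge1$, these forms are respectively
$$\mathcal Q_0(t)=\mathbb E\Big(\sum_it_i\phi_i'\Big)^2,\qquad\mathcal Q_b(t)=\mathcal Q_0(t)-\sum_it_i^2\,\mathbb E[\phi_i''\phi_b''].$$

**The positive blocks.** We have $\mathcal Q_0(t)\ge\sum_it_i^2\operatorname{Var}\phi_i'$, so $\mathcal Q_0$ is positive definite.

Suppose that $\mathcal Q_Y=0$, so that the function inside the square vanishes identically. Its mixed derivative in $y_i$ and $y_{i'}$, for $i\ne i'$, is $z_{ii'}\phi_i''(y_i)+z_{i'i}\phi_{i'}''(y_{i'})$. No $\phi_i''$ is constant, so $z_{ii'}=0$. It follows that each $\eta_i\phi_i+z_{ii}y_i\phi_i'$ is constant.

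By (3), there is $p\ge3$ such that $\phi_i$ has non-zero Taylor coefficients of orders $p$ and $p-2$. Then $\eta_i+pz_{ii}=\eta_i+(p-2)z_{ii}=0$, and so $\eta_i=z_{ii}=0$. Hence $\mathcal Q_Y$ is positive definite.

**The remaining blocks.** From (4),
$$\mathbb E\phi_i'=c_1\sqrt{\ell_i},\qquad\operatorname{Var}\phi_i'=\sum_{p\ge2}p\,c_p^2\ell_i^{2-p},$$
$$\mathbb E\phi_i''=\sqrt2\,c_2,\qquad\mathbb E(\phi_i'')^2=\sum_{p\ge2}p(p-1)c_p^2\ell_i^{2-p}.$$
The $y_i$ are independent, and the terms with $p=2$ cancel. This leaves
$$\mathcal Q_b(t)=c_1^2\Big(\sum_i\sqrt{\ell_i}\,t_i\Big)^2+\sum_{i\ne b}D_it_i^2-E_bt_b^2,$$
where
$$D_i=\sum_{p\ge3}p\,c_p^2\ell_i^{2-p}>0,\qquad E_b=\sum_{p\ge3}p(p-2)c_p^2\ell_b^{2-p}>0.$$
This form is positive definite on $\{t_b=0\}$, so it has at least $n-1$ positive eigenvalues. By the matrix determinant lemma, its determinant is
$$E_b\Big(\prod_{i\ne b}D_i\Big)\Big(B(\ell_b)-1-\sum_{i\ne b}A(\ell_i)\Big).$$
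The remaining eigenvalue is therefore negative if group $b$ is not dominant, zero if (5) is an equality, and positive otherwise.

The form $\mathcal Q_b$ occurs $\ell_b-1$ times, which gives the index and the statement on invertibility. The consequences follow because at most one group is dominant. ∎
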